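# A Net-Free Proof of the Single-Write Influence Theorem for Retrieval with Incremental Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor with incremental memory may choose its query after seeing the noise in its stored values. Kasai's theorem on the influence of one omitted write handles this dependence by discretizing the query ball. We ask whether the discretization is needed, and show that it is not. One weighted Cauchy–Schwarz inequality bounds the retrieval noise at all queries by a single integral, whose expectation is a variance computation. This gives a short, self-contained proof of the theorem and of the two accompanying gain bounds. The hypotheses are unchanged, and every original inequality follows with its original constants. The statistical error for a memory of length $m$ also improves from order $m^{-1/(d+2)}$ to order $m^{-1/2}$.

## 1 Introduction

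Leaving one write out of an append-only memory has three effects on a later prediction. The entry is missing, later entries may differ, and the query may move. In the TRIM framework, Kasai [5] splits the change in expected loss accordingly. The main theorem there, [5, Theorem 4.4], gives three finite-horizon approximations of this change and characterizes when it vanishes in long contexts. We ask how little is needed to prove it.

The difficulty lies in one estimate. The query may depend on the noise in the stored values, so the softmax average of that noise must be controlled at all queries together. The proof in [5] bounds it at a fixed query and differentiates the softmax to obtain a Lipschitz constant. It then builds a net, counts its points with a volumetric packing bound, sums over them, and tunes the mesh.

Our proof uses no derivative, net, packing bound, union bound, or mesh. We write the Gaussian retrieval kernel as an integral of a query factor times a key factor and apply Cauchy–Schwarz (Lemma 2.1). The theorem (Theorem 4.2) and the gain bounds (Theorem 5.1) then follow by telescoping, with a smaller error term. The elementary steps around the estimate are those of [5], and we prove them again. No result of [5] is assumed.

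Kernel factorizations are a standard route to uniform bounds. They appear in Phillips and Tai [7] for density estimates and in Cohen [3] for attention. Applied here, the standard argument squares an exponential constant and does not recover the full theorem (Remark 6.2). We avoid this loss with a weight similar to those of Goldfeld et al. [4]. Appendix A gives detailed credit, and Appendices B–E contain the proofs.

## 2 Model and assumptions

The setting and condition labels come from [5]. Fix integers $d\ge1$ and $p\ge0$, constants $\tau,K,V,H>0$, and $\kappa_\beta\ge0$. Norms are Euclidean, and all maps are measurable.

### 2.1 Memory model

A *memory* $M$ is a finite list of key–value–bias triples $(k_i,v_i,\beta_i)\in\mathbb R^d\times\mathbb R^p\times\mathbb R$. Its readout at $u\in\mathbb R^d$ is

$$R_\tau(u;M):=\frac{\sum_i e^{\beta_i-\|u-k_i\|^2/(2\tau)}\,v_i}{\sum_i e^{\beta_i-\|u-k_i\|^2/(2\tau)}},$$

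with value $0$ when $M$ is empty.

The *original run* is driven by a random initial state $h_1\in\mathbb R^p$, random inputs $z_t$, and writer randomness $\zeta_t$. Given maps $\phi,U_t,W_t$ and an empty memory $M_0$, it computes

$$q_t=\phi(h_t),\qquad h_{t+1}=U_t\big(h_t,z_t,R_\tau(q_t;M_{t-1})\big),\qquad (k_t,v_t,\beta_t)=W_t(h_{1:t+1},z_{1:t},M_{t-1},\zeta_{1:t}).$$

Appending this triple to $M_{t-1}$ gives $M_t$. From now on, $(k_i,v_i,\beta_i)$ refers to this run. The base conditions are as follows.

- **(B1)** Almost surely (a.s.), $\|k_i\|\le K$ and $\|v_i\|\le V$ for all $i$.
- **(B2)** A.s., $|\beta_i-\beta_\ell|\le\kappa_\beta$ for all $i,\ell$.
- **(B3)** $\|\phi(h)\|\le K$ whenever $\|h\|\le H$.
- **(B4)** A.s., $\|h_t\|\le H$ for all $t$.

We use (B3)–(B4) only to obtain $\|q_t\|\le K$ a.s. Put

$$A:=2K^2/\tau+\kappa_\beta,\qquad w_m:=\min\{1,e^A/m\}.$$

### 2.2 Statistical model and prediction task

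Let $\theta$ be a latent random element. The target at time $t$ is $y_t=f(\theta,z_t)\in\mathbb R^p$ for a fixed map $f$. Write $\mathcal G_m:=\sigma(\theta,k_1,\dots,k_m)$. The following conditions are assumed only where named.

- **(S1)** Given $\theta$, the inputs $z_t$ are i.i.d.
- **(S2)** A.s., $(k_i,v_i)=(\Phi_{\rm K}(z_i),\Phi_{\rm V}(z_i))$ for all $i$, for fixed maps with $\|\Phi_{\rm K}\|\le K$ and $\|\Phi_{\rm V}\|\le V$.
- **(S3)** Each $\beta_i$ is $\mathcal G_i$-measurable.
- **(S4)** $\mathbb E\|y_1\|^2<\infty$.

Under (S1), the law of $(\theta,z_t)$ does not depend on $t$. Hence (S4) gives $\mathbb E\|y_t\|^2=\mathbb E\|y_1\|^2<\infty$.

At an evaluation time $T\ge2$ with $\mathbb E\|y_T\|^2<\infty$, we write

$$m:=T-1,\qquad \mathcal L(X):=\mathbb E\|X-y_T\|^2,\qquad L_*:=2\Big(V+\sqrt{\mathbb E\|y_T\|^2}\Big).$$

The loss $\mathcal L(X)$ is finite for every bounded random prediction $X$.

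### 2.3 Residuals and the uniform bound

Assume (S1)–(S2). Choose a measurable $g$ with $g(\theta,k_1)=\mathbb E[v_1\mid\theta,k_1]$ a.s. After projecting onto the ball of radius $V$, we may take $\|g\|\le V$ everywhere. The triples $(\theta,k_i,v_i)$ share one law, so the *residuals* $\epsilon_i:=v_i-g(\theta,k_i)$ satisfy

$$\mathbb E[\epsilon_i\mid\theta,k_i]=0,\qquad \|\epsilon_i\|\le2V\qquad\text{a.s.}\tag{1}$$

For $m\ge1$, let $\pi_1(u),\dots,\pi_m(u)$ be the softmax weights of $M_m$ at $u$. Then $R_\tau(u;M_m)=R_m^{\rm mean}(u)+R_m^{\rm res}(u)$, where

$$R^{\rm mean}_m(u):=\sum_{i=1}^m\pi_i(u)\,g(\theta,k_i),\qquad R_m^{\rm res}(u):=\sum_{i=1}^m\pi_i(u)\,\epsilon_i .$$

**Lemma 2.1** (Uniform residual bound). *Assume (B1)–(B2) and (S1)–(S3). For all $m\ge1$,*

$$\mathbb E\sup_{\|u\|\le K}\|R_m^{\rm res}(u)\|^2\le\eta_m^2,\qquad\text{where}\quad \eta_m:=2V\,6^{d/4}\sqrt{e^A/m}.$$

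Appendix B proves the lemma. The results of [5] are stated with the error term $\delta_m$ defined by

$$\delta_m^2=\big(8V^2e^A3^d+32K^4V^2/\tau^2\big)\,m^{-2/(d+2)}.$$

Since $\sqrt6<3$ and $m^{-1}\le m^{-2/(d+2)}$, we have

$$\eta_m\le\delta_m\qquad\text{for all } m\ge1 \text{ and all parameter values.}\tag{2}$$

## 3 Single-write comparisons

Fix $T\ge3$ and a deterministic label $j\in\{1,\dots,m\}$. The *regenerated run*, marked R, repeats the recursion of Section 2.1 with the same $h_1,(z_t),(\zeta_t)$ and two changes. At time $j$, it appends nothing. At each time $s\ne j$, it appends $(k_s^{\rm R},v_s^{\rm R},\beta_s)$, where $W_s$ produces the key and value from this run's history and $\beta_s$ is the original bias.

The *frozen memory* $M_m^{\rm F}$ is $M_m$ with entry $j$ removed. We compare four readouts:

$$\begin{aligned}
r^{\rm O|O}&:=R_\tau(q_T;M_m),& r^{\rm R|O}&:=R_\tau(q_T^{\rm R};M_m),\\
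r^{\rm R|F}&:=R_\tau(q_T^{\rm R};M_m^{\rm F}),& r^{\rm R|R}&:=R_\tau(q_T^{\rm R};M_m^{\rm R}).
\end{aligned}$$

Set $\mu^{\rm FR}_{j,T}:=\mathbb E\|r^{\rm R|R}-r^{\rm R|F}\|$. The assumptions that [5, Theorem 4.4] places on the regenerated run can be collected in one condition.

- **(R)** A.s., $\|q_T^{\rm R}\|\le K$, and $\|v_s^{\rm R}\|\le V$ for all $s\le m$ with $s\ne j$.

## 4 Single-write influence and its long-context behavior

We define the influence and its parts, bound the parts, and then state the theorem. The indices $(j,T)$ are suppressed on influences and contributions.

### 4.1 Decomposition of the influence

The *signed single-write influence* and its direct-deletion, regeneration, and query-change contributions are

$$\begin{aligned}
D&:=\mathcal L(r^{\rm R|R})-\mathcal L(r^{\rm O|O}),& C^{\rm del}&:=\mathcal L(r^{\rm R|F})-\mathcal L(r^{\rm R|O}),\\
C^{\rm reg}&:=\mathcal L(r^{\rm R|R})-\mathcal L(r^{\rm R|F}),& C^{\rm qry}&:=\mathcal L(r^{\rm R|O})-\mathcal L(r^{\rm O|O}).
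\end{aligned}$$

Under (S1)–(S2), and for a random query $Q$, define also

$$\widetilde C^{\rm qry}:=\mathcal L\big(R_m^{\rm mean}(q_T^{\rm R})\big)-\mathcal L\big(R_m^{\rm mean}(q_T)\big),\qquad 
\Delta(Q):=\mathcal L\big(R_\tau(Q;M_m)\big)-\mathcal L\big(R_m^{\rm mean}(Q)\big).$$

The definitions give

$$D=C^{\rm del}+C^{\rm reg}+C^{\rm qry},\qquad C^{\rm qry}-\widetilde C^{\rm qry}=\Delta(q_T^{\rm R})-\Delta(q_T).\tag{3}$$

### 4.2 Finite-horizon estimates

**Proposition 4.1** (Three loss estimates). *Assume (B1)–(B2) and $\mathbb E\|y_T\|^2<\infty$.*

*(i) If $T\ge3$ and (R) holds, then $|C^{\rm del}|\le2VL_*w_m$.*

*(ii) If $T\ge3$ and (R) holds, then $|C^{\rm reg}|\le L_*\sqrt{2V\mu^{\rm FR}_{j,T}}$.*

*(iii) If $T\ge2$ and (S1)–(S3) hold, then $|\Delta(Q)|\le L_*\eta_m$ for every random query with $\|Q\|\le K$ a.s.*

Appendix C.1 gives the proof. In (iii), $Q$ may depend on the residuals in any way.

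### 4.3 The main theorem

**Theorem 4.2** (Finite-horizon bounds and long-context equivalences). *Let $T\ge3$ and let $j\in\{1,\dots,T-1\}$ be deterministic. Assume (B1)–(B4), (R), and $\mathbb E\|y_T\|^2<\infty$. Then*

*(i)* $\ |D-(C^{\rm reg}+C^{\rm qry})|\le2VL_*w_m$.

*If (S1)–(S4) also hold, then*

*(ii)* $\ |D-C^{\rm reg}-\widetilde C^{\rm qry}|\le2VL_*w_m+2L_*\eta_m$;

*(iii)* $\ |D-\widetilde C^{\rm qry}|\le L_*\Big(2Vw_m+2\eta_m+\sqrt{2V\mu^{\rm FR}_{j,T}}\Big)$.

*Now let $T\to\infty$, keeping all maps, constants, and driving random objects fixed. Allow any deterministic labels $j=j(T)\le T-1$. Assume (B1)–(B4), condition (R) at every $T\ge3$, and $\sup_{T\ge3}\mathbb E\|y_T\|^2<\infty$. Then*

$$|C^{\rm del}|\le 2VL_*w_{T-1}\le\frac{2VL_*e^A}{T-1}=O(T^{-1}),$$

*and the first of the following equivalences holds:*

$$D\to0\iff C^{\rm reg}+C^{\rm qry}\to0\iff C^{\rm reg}+\widetilde C^{\rm qry}\to0\iff\widetilde C^{\rm qry}\to0 .$$

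*Under (S1)–(S4), the bound in (ii) is $O(T^{-1/2})$ and the second equivalence holds. If moreover $\mu^{\rm FR}_{j,T}\to0$, the bound in (iii) tends to zero and the third equivalence holds.*

Appendix C.2 gives the proof. By (2), the theorem implies every assertion of [5, Theorem 4.4]. As in [5], part (i) does not use (B3)–(B4).

## 5 Predictive gains

The same three estimates control the gains over a deterministic reference prediction $r_{\rm ref}\in\mathbb R^p$. Define

$$G^{\rm O}:=\mathcal L(r_{\rm ref})-\mathcal L\big(R_\tau(q_T;M_m)\big),\qquad 
\widetilde G^{\rm O}:=\mathcal L(r_{\rm ref})-\mathcal L\big(R^{\rm mean}_m(q_T)\big),$$

and $G^{\rm R}:=\mathcal L(r_{\rm ref})-\mathcal L(r^{\rm R|R})$.

**Theorem 5.1** (Gain approximations). *Assume (B1)–(B2) and (S1)–(S4).*

*(i) If $T\ge2$ and (B3)–(B4) hold, then $|G^{\rm O}-\widetilde G^{\rm O}|\le L_*\eta_m$.*

*(ii) If $T\ge3$ and (R) holds, then*

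$$\big|G^{\rm R}-(\widetilde G^{\rm O}-\widetilde C^{\rm qry})\big|\le L_*\Big(\eta_m+2Vw_m+\sqrt{2V\mu^{\rm FR}_{j,T}}\Big).$$

Appendix D gives the proof. By (2), the two parts imply [5, Theorems 5.1 and 5.2].

## 6 Sharpness and illustration

This section is not used in the proofs of the preceding results. Its example and remark are verified in Appendix E.

**Example 6.1** (The order $e^A/m$ is attained). For $p\ge1$ and any $d,K,V,\tau,\kappa_\beta$, some system satisfying the hypotheses of Lemma 2.1 has

$$\liminf_{m\to\infty}\ m\,\mathbb E\sup_{\|u\|\le K}\|R_m^{\rm res}(u)\|^2\ \ge\ V^2e^A/4 .$$

For large $m$, the lemma is therefore sharp up to a factor depending only on $d$. We do not claim that the resulting loss bounds are sharp.

**Remark 6.2** (Why the weight is used). Unweighted Cauchy–Schwarz gives Lemma 2.1 with the dimension-free bound $4V^2\min\{1,e^{2A}/m\}$ in place of $\eta_m^2$. This is at most $\delta_m^2$ when $d\ge2$. When $d=1$, it can exceed $\delta_m^2$ by an arbitrarily large factor. The weighted argument covers all dimensions together.

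The controlled experiment of [5, Appendix G] has $d=V=A=1$ and $L_*=2(1+3^{-1/2})$. At $T=128$, the bound on its whole-memory gain error falls from $L_*\delta_{127}\approx5.37$ to $L_*\eta_{127}\approx1.44$.

## 7 Conclusions and future directions

The single-write influence theorem follows from a telescoping identity and one Cauchy–Schwarz bound on the retrieval noise. The exponent $1/(d+2)$ in its original statement came from the discretization. Our argument relies on the Gaussian form of the retrieval kernel, which is part of the model, whereas the net argument adapts to other Lipschitz scores. We leave open whether a residual bound of order $V^2e^A/m$ holds with a constant independent of $d$.

## A Related work and positioning (Section 1)

**The original proof.** The model, the decomposition (3), and the theorems with error $\delta_m$ are due to Kasai [5]. So are the orthogonality of the residuals, the squared-loss inequality, and the deletion and regeneration estimates, which Appendices B.2 and C.1 prove in condensed form. We know of no other earlier proof of these theorems. The part we replace is the proof of [5, Lemma 2.2].

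**Uniform convergence of attention.** Bohbot et al. [1] prove an $n^{-1/2}$ rate, uniform over a query ball, for $n$ i.i.d. sub-Gaussian tokens. They use symmetrization, covering numbers, and Dudley's integral. The square-root rate is thus already known in a neighboring model.

**Kernel factorizations.** Bounding a kernel sum at all points by one Hilbert-space norm is standard; see [7]. Cohen [3, Theorem 3.7] applies this to subsampled attention, and the calculation behind Remark 6.2 is that argument in our setting. Centering at the mean key appears in [6, 3], and Jensen lower bounds for the softmax normalizer appear in [1, 3]. Positive Gaussian features for softmax, which are essentially the factors in (6) below, are used by Choromanski et al. [2].

**Smoothed empirical measures.** Goldfeld et al. [4, Section II] obtain rates $e^{O(d)}n^{-1/2}$ by applying weighted Cauchy–Schwarz and integrating a pointwise variance. Our quantity $S(x)$ is analogous to their $\chi^2$ integrand. What we add is the pairing of this weight with the Gaussian growth of the normalizer in (4). Together they remove the query at the cost of a single factor $e^A$.

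## B The uniform residual bound (Section 2)

Fix $m\ge1$. Indices range over $1,\dots,m$. Pathwise claims refer to the probability-one event on which (B1)–(B2) hold.

### B.1 The softmax normalizer

Put $b_i:=\beta_i-\max_\ell\beta_\ell\in[-\kappa_\beta,0]$, and let

$$\bar k:=\frac1m\sum_ik_i,\qquad Z(u):=\sum_ie^{b_i-\|u-k_i\|^2/(2\tau)}.$$

Then $\pi_i(u)$ is the $i$th term of $Z(u)$ divided by $Z(u)$. For $\|u\|\le K$, the parallelogram law gives $\|u-k_i\|^2\le4K^2-\|u+k_i\|^2$. This and Jensen's inequality yield

$$Z(u)\ \ge\ e^{-A}\sum_ie^{\|u+k_i\|^2/(2\tau)}\ \ge\ m\,e^{-A}\,e^{\|u+\bar k\|^2/(2\tau)}.\tag{4}$$

Each term of $Z(u)$ is at most $1$, so (4) also gives $\pi_i(u)\le w_m$ for all $\|u\|\le K$.

### B.2 Conditional orthogonality

Under (S1)–(S2),

$$\mathbb E[\langle\epsilon_i,\epsilon_\ell\rangle\mid\mathcal G_m]=0\qquad(i\ne\ell).\tag{5}$$

To see this, let $\chi_n:=\mathbf 1\{k_n\in B_n\}$ for Borel sets $B_n$. Each pair $(\chi_n,\epsilon_n)$ is a.s. a function of $(\theta,z_n)$, so these pairs are independent given $\theta$. By (1), $\mathbb E[\chi_i\epsilon_i\mid\theta]=0$. Hence

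$$\mathbb E\Big[\langle\epsilon_i,\epsilon_\ell\rangle\prod_n\chi_n\,\Big|\,\theta\Big]=\Big\langle\mathbb E[\chi_i\epsilon_i\mid\theta],\ \mathbb E\Big[\epsilon_\ell\prod_{n\ne i}\chi_n\,\Big|\,\theta\Big]\Big\rangle=0 .$$

Thus $\langle\epsilon_i,\epsilon_\ell\rangle$ integrates to zero over every event $\{\theta\in B_0,\,k_1\in B_1,\dots,k_m\in B_m\}$ with $B_0$ measurable. These events include the whole space and form a $\pi$-system generating $\mathcal G_m$. This proves (5).

### B.3 Proof of Lemma 2.1

**Step 1: Cauchy–Schwarz.** Let $\gamma(x):=e^{-\|x\|^2/\tau}$, and let $\nu$ be Lebesgue measure on $\mathbb R^d$ scaled so that $\int\gamma^2\,d\nu=1$. The identity $\|x-u\|^2+\|x-k\|^2=\frac12\|u-k\|^2+2\|x-\frac{u+k}2\|^2$ gives

$$e^{-\|u-k\|^2/(2\tau)}=\int\gamma(x-u)\,\gamma(x-k)\,d\nu(x).\tag{6}$$

Define

$$a_i(x):=e^{b_i}\gamma(x-k_i)\in(0,1],\qquad S(x):=\frac{\|\sum_ia_i(x)\epsilon_i\|^2}{\sum_ia_i(x)} .$$

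By (6), $Z(u)=\int\gamma(x-u)\sum_ia_i(x)\,d\nu(x)$. Using (6) again, and then Cauchy–Schwarz with weight $\gamma(x-u)\sum_i a_i(x)$, we obtain

$$Z(u)^2\,\|R_m^{\rm res}(u)\|^2=\Big\|\int\gamma(x-u)\sum_ia_i(x)\epsilon_i\,d\nu(x)\Big\|^2\le Z(u)\int\gamma(x-u)\,S(x)\,d\nu(x).\tag{7}$$

**Step 2: removing the query.** Any vectors $\xi,\xi'$ satisfy

$$\|\xi\|^2+\tfrac12\|\xi'\|^2-\tfrac13\|\xi+\xi'\|^2=\tfrac16\|2\xi-\xi'\|^2\ge0 .$$

Take $\xi=x-u$ and $\xi'=u+\bar k$. Then (4) gives $\gamma(x-u)/Z(u)\le(e^A/m)\,e^{-\|x+\bar k\|^2/(3\tau)}$ for $\|u\|\le K$. Dividing (7) by $Z(u)^2$ therefore yields

$$\sup_{\|u\|\le K}\|R_m^{\rm res}(u)\|^2\le\frac{e^A}m\int e^{-\|x+\bar k\|^2/(3\tau)}\,S(x)\,d\nu(x).\tag{8}$$

The supremum is measurable because $R_m^{\rm res}$ is continuous in $u$.

**Step 3: expectation.** For each fixed $x$, the $a_i(x)$ are $\mathcal G_m$-measurable by (S3), as is $\bar k$. By (5), (1), and $a_i\le1$,

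$$\mathbb E[S(x)\mid\mathcal G_m]\le4V^2\,\frac{\sum_ia_i(x)^2}{\sum_ia_i(x)}\le4V^2 .$$

By Tonelli's theorem, the right side of (8) has expectation at most

$$\frac{4V^2e^A}m\;\mathbb E\int e^{-\|x+\bar k\|^2/(3\tau)}\,d\nu(x)=\frac{4V^2e^A}{m}\,6^{d/2}=\eta_m^2 .$$

Here the substitution $x+\bar k=\sqrt6\,x'$ turns the integral into $6^{d/2}\int\gamma^2d\nu$. ∎

## C Single-write influence (Section 4)

### C.1 Proof of Proposition 4.1

If $\|X\|,\|X'\|\le V$ a.s., then Cauchy–Schwarz and the triangle inequality in $L^2$ give

$$|\mathcal L(X)-\mathcal L(X')|=\big|\mathbb E\langle X-X',\,X+X'-2y_T\rangle\big|\le L_*\sqrt{\mathbb E\|X-X'\|^2}.\tag{9}$$

Every prediction in the proposition is a convex combination of vectors of norm at most $V$. So (9) applies, and it remains to bound three mean-square distances.

(i) Write $\pi_i=\pi_i(q_T^{\rm R})$. Since $m\ge2$, the frozen memory is nonempty, and its weights at $q_T^{\rm R}$ are $\pi_i/(1-\pi_j)$ for $i\ne j$. Hence $r^{\rm R|O}=\pi_jv_j+(1-\pi_j)r^{\rm R|F}$. By Appendix B.1, $\|r^{\rm R|O}-r^{\rm R|F}\|\le2V\pi_j\le2Vw_m$ a.s.

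(ii) Since $\|r^{\rm R|R}-r^{\rm R|F}\|\le2V$ a.s., we have $\mathbb E\|r^{\rm R|R}-r^{\rm R|F}\|^2\le2V\mu_{j,T}^{\rm FR}$.

(iii) The two predictions differ by $R_m^{\rm res}(Q)$, and $\mathbb E\|R_m^{\rm res}(Q)\|^2\le\eta_m^2$ by Lemma 2.1. ∎

### C.2 Proof of Theorem 4.2

Consider the four numbers

$$D,\qquad C^{\rm reg}+C^{\rm qry},\qquad C^{\rm reg}+\widetilde C^{\rm qry},\qquad\widetilde C^{\rm qry}.$$

By (3), their consecutive differences are $C^{\rm del}$, $\ \Delta(q_T^{\rm R})-\Delta(q_T)$, and $C^{\rm reg}$. Both queries have norm at most $K$ a.s., by (R) and (B3)–(B4). Proposition 4.1 bounds the three differences in absolute value by

$$2VL_*w_m,\qquad2L_*\eta_m,\qquad L_*\sqrt{2V\mu_{j,T}^{\rm FR}} .$$

The first comparison does not involve (S1)–(S4). Summing the first one, two, or three bounds gives (i), (ii), or (iii).

As $T\to\infty$, the moment assumption keeps $L_*$ bounded. Whatever $j(T)$ is, the first bound is at most $2VL_*e^A/(T-1)$ and the second is $O(T^{-1/2})$. The third tends to zero if $\mu_{j,T}^{\rm FR}\to0$. When two sequences differ by $o(1)$, one tends to zero exactly when the other does. This proves each equivalence under its stated hypotheses. ∎

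## D Predictive gains (Section 5)

*Proof of Theorem 5.1.* Expanding the definitions gives

$$G^{\rm O}-\widetilde G^{\rm O}=-\Delta(q_T),\qquad G^{\rm R}-(\widetilde G^{\rm O}-\widetilde C^{\rm qry})=-\Delta(q_T^{\rm R})-C^{\rm del}-C^{\rm reg}.$$

Apply Proposition 4.1 to each term. The right side of the second identity does not involve $q_T$, so part (ii) needs neither (B3) nor (B4). ∎

## E Sharpness and the unweighted bound (Section 6)

*Verification of Example 6.1.* Fix $u_0\in\mathbb R^d$ and $v_0\in\mathbb R^p$ of norms $K$ and $V$. Let $\theta$ be constant, and let the inputs be i.i.d. pairs $(k_i,v_i)$. With probability $e^{-A}$, the key is $u_0$ and receives bias $\kappa_\beta$. Otherwise it is $-u_0$ and receives bias $0$. Let $v_i=\pm v_0$, with a fair sign independent of the key. Then (B1)–(B2) and (S1)–(S3) hold, and $\epsilon_i=v_i$.

The weights at $u_0$ are proportional to i.i.d. variables $\omega_i$, equal to $1$ with probability $e^{-A}$ and to $e^{-A}$ otherwise. Hence

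$$m\,\mathbb E\|R_m^{\rm res}(u_0)\|^2=V^2\,\mathbb E\,\frac{m^{-1}\sum_i\omega_i^2}{(m^{-1}\sum_i\omega_i)^2}.$$

By the strong law and Fatou's lemma, the lower limit is at least

$$V^2\,\frac{\mathbb E\omega_1^2}{(\mathbb E\omega_1)^2}\ \ge\ V^2\,\frac{e^{-A}}{(2e^{-A})^2}=\frac{V^2e^A}4. \qquad ∎$$

*Verification of Remark 6.2.* Apply ordinary Cauchy–Schwarz to the middle expression in (7), using $\int\gamma^2d\nu=1$ and $Z(u)\ge me^{-A}$. For $\|u\|\le K$, this gives

$$\|R_m^{\rm res}(u)\|^2\le\frac{e^{2A}}{m^2}\int\Big\|\sum_ia_i(x)\epsilon_i\Big\|^2d\nu(x).$$

By (1), (5), and $\int a_i^2\,d\nu\le1$, the right side has expectation at most $4V^2e^{2A}/m$. Combining this with $\|R_m^{\rm res}\|\le2V$ gives the stated bound.

For $d\ge2$, we have $4V^2\min\{1,e^{2A}/m\}\le4V^2e^Am^{-1/2}\le\delta_m^2$. For $d=1$ and $m=\lceil e^{2A}\rceil$, the bound is at least $2V^2$, whereas $\delta_m^2\le V^2(24e^A+8A^2)e^{-4A/3}$. The ratio tends to infinity as $A\to\infty$. ∎
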